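# Sharp sample-size thresholds for unadjusted Langevin in ridge-separable models: The dimension-dependent bias is a translation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For ridge-separable posteriors with $N$ i.i.d. data points in dimension $d$, Chen, Pedrotti and Whalley showed that the Unadjusted Langevin Algorithm has dimension-free complexity in subspace robust Wasserstein distance once $N\gtrsim d^2$. We lower this threshold to $N\gtrsim d^{3/2}$ for symmetric data and regular losses, and we determine the worst-case complexity for every $N$ and $d$. Up to a logarithm, it is $(1+\min\{\sqrt N,d^{3/2}/N\})/\varepsilon$ in this setting, and $(1+\min\{\sqrt N,d/\sqrt N\})/\varepsilon$ under the original assumptions. Both rates are attained with Gaussian data. For regular losses we also prove that the polynomial dependence on the dimension comes only from the mean: up to a translation, the complexity is polylogarithmic in $d$ in every regime, including $N\asymp d$.

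## 1 Introduction

Bayesian regression with a Gaussian prior leads to a posterior $\pi\propto e^{-V}$ on $\mathbb R^d$ with a *ridge-separable* potential
$$V(x)=\frac\lambda2|x|^2+\sum_{i=1}^N u_i(\langle a_i,x\rangle).\tag{1}$$
Here $\lambda>0$, the $a_i$ are data points and the $u_i$ are scalar losses. A common way to sample from $\pi$ is the *Unadjusted Langevin Algorithm (ULA)*
$$\hat X_{k+1}=\hat X_k-h\nabla V(\hat X_k)+\sqrt2\,(B_{(k+1)h}-B_{kh}),\tag{2}$$
where $B$ is a Brownian motion. It discretizes the diffusion
$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t.\tag{3}$$
Started from a law $\mu$, the iterates have laws $\mu_k$ that converge to a biased limit $\hat\pi$. The bias dictates the step-size $h$, and hence the number of iterations. We write $m,\hat m$ for the means of $\pi,\hat\pi$, and $\alpha,\beta$ for the best constants in $\alpha I\preceq\nabla^2V\preceq\beta I$.

**Existing guarantees and their limitation.** When $\beta/\alpha$ is bounded, accuracy $\varepsilon$ in $\sqrt\alpha W_2$ takes about $\sqrt d/\varepsilon$ iterations, and this is sharp already for Gaussian targets [PW26]. Chen, Pedrotti and Whalley [CPW26] proposed to use instead the subspace robust Wasserstein distance of [PC19],
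$$\mathrm{SRW}^2(\mu,\nu)=\inf_{X\sim\mu,\,Y\sim\nu}\big\|\mathbb E[(X-Y)(X-Y)^\top]\big\|_{\rm op}.$$
It lies between $W_2/\sqrt d$ and $W_2$, and it controls the mean and all low-dimensional projections. For sub-Gaussian data they obtained the complexities $\sqrt N/\varepsilon$ when $N<d$ and $(1+d/\sqrt N)/\varepsilon$ when $N\gtrsim d^{3/2}$. The latter is dimension-free for $N\gtrsim d^2$.

For $d\le N\le d^{3/2}$ their estimates carry an extra term $d^{5/2}/N^{3/2}$, so they do not improve on $\sqrt d$ until $N\gg d^{4/3}$. Their lower bound concerns $N=d$ and uses data whose sub-Gaussian constant grows with $d$. For Gaussian data they give simulations.

### 1.1 Our contributions

**Sharp mixing profiles.** Define
$$\Psi_2=1+\min\Big\{\sqrt N,\frac d{\sqrt N}\Big\},\qquad \Psi_{3/2}=1+\min\Big\{\sqrt N,\frac{d^{3/2}}N\Big\}.$$
Let $\mathrm{SRW}_0$ be the SRW distance between two laws after each has been centered, so that
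$$|m-\hat m|\le \mathrm{SRW}(\pi,\hat\pi)\le|m-\hat m|+\mathrm{SRW}_0(\pi,\hat\pi).\tag{4}$$
We call the losses *regular* if $u_i'(0)$ and $u_i''''$ are bounded.

**Theorem 1 (Informal).** *Consider (1) with i.i.d. sub-Gaussian data, smooth strongly convex losses with bounded third derivatives, and $\lambda\gtrsim\mathbb E|a_1|^2$. For all $N$ and $d$, with high probability and up to logarithmic factors, ULA reaches accuracy $\varepsilon$*

1. *in $\sqrt\alpha\,\mathrm{SRW}$ after $\Psi_2/\varepsilon$ iterations;*
2. *in $\sqrt\alpha\,\mathrm{SRW}$ after $\Psi_{3/2}/\varepsilon$ iterations, if the losses are regular and the data are symmetric;*
3. *in $\sqrt\alpha\,\mathrm{SRW}_0$ after $1/\varepsilon$ iterations, if the losses are regular.*

*The first two rates are attained with Gaussian data, for every $N$. None of the three extra hypotheses in the second statement can be dropped.*

The table shows the resulting dependence on the dimension.

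| $N$ | $d$ | $d^{4/3}$ | $d^{3/2}$ | $d^2$ |
|---|---|---|---|---|
| Best of [CPW26, PW26] | $d^{1/2}$ | $d^{1/2}$ | $d^{1/4}$ | $1$ |
| Same assumptions (sharp) | $d^{1/2}$ | $d^{1/3}$ | $d^{1/4}$ | $1$ |
| Regular and symmetric (sharp) | $d^{1/2}$ | $d^{1/6}$ | $1$ | $1$ |
| Regular, up to a translation | $\log^3d$ | $\log^3d$ | $1$ | $1$ |

Other bounds for low-dimensional marginals rely on sparse or weak interactions [CCNW26, LZ25], while the bounds of [DK26] for generalized linear models are in $W_2$. The mean was identified as an obstruction in [CCNW26, Example 1.4]. Theorem 1 shows that here it is the only one. The exponent $3/2$ also occurs in the theory of M-estimators [Por85, Mam89].

**Overview of proof techniques.** Following [CPW26], we split the error of the synchronous coupling into a linear part and a remainder. We estimate the remainder one ridge direction at a time, and not through $\|\nabla^3V\|_{\rm op}$. This gives a formula for $m-\hat m$ that is valid for all $h\le1/\beta$. It is related to the small-$h$ expansion in [CCNW26, Proposition 3.1] and to the skew correction of the Laplace approximation [Kat23]. Its leading term has cancellations for symmetric data, and it also yields the lower bounds.

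We control the centered error by the Poincaré inequality on path space and time reversal. For the third statement we add a dynamical version of the leave-one-out method of [ElK13]; see [SS26] for its use on posterior marginals.

**Paper organization.** Section 2 treats a fixed design. Section 3 proves Theorem 1, in the form of Theorems 3–5. Appendix A contains the proofs of the auxiliary lemmas.

## 2 Subspace robust Wasserstein bias for a fixed design

Let $\mathsf A$ be the matrix with rows $a_i$, and let $\delta=\max_i|a_i|^2$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$.

**Assumption 2.1.** For some $L\ge1$ we have $1\le\alpha\le\beta\le L$ and $\|\mathsf A\|_{\rm op}\le L$. Moreover, $u_i\in C^3$ and $|u_i'''|\le M\le L$.

In this section $0<h\le1/\beta$, and implicit constants depend only on $L$. Set
$$\bar H=\mathbb E_\pi\nabla^2V,\qquad S=(I-h\bar H/2)^{-1},\qquad\text{so that } I\preceq S\preceq2I.$$

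**Theorem 2.** *Under Assumption 2.1 the following hold.*

*(a) $h\lesssim\mathrm{SRW}(\pi,\hat\pi)\lesssim h(1+\delta\sqrt N)$.*

*(b) There are a symmetric matrix $I\preceq\tilde H\preceq\beta I$ and numbers $s_i\in[0,2\delta]$ such that*
$$\Big|\tilde H(m-\hat m)-\frac h4\mathfrak b\Big|\lesssim M^2h\,\delta^{3/2}\sqrt N,\qquad \mathfrak b=\sum_i\langle a_i,Sa_i\rangle\,\theta_i\,a_i,$$
*where $\theta_i=\mathbb E\,u_i'''(\langle a_i,m\rangle+\sqrt{s_i}\,\xi)$ and $\xi\sim\mathcal N(0,1)$.*

*(c) If also $u_i\in C^4$ and $|u_i''''|\le L$, then $\mathrm{SRW}_0(\pi,\hat\pi)\lesssim h(1+\delta^{3/2}\sqrt N)$.*

*Remark 2.1.* For random data, $\delta$ will be about $d/(N+d)$. The factors in (a) and (c) then become $\Psi_2$ and $\Psi_{3/2}$.

The ridge structure enters through the following bounds, valid for $c\in\mathbb R^N$:
$$\Big|\sum_ic_ia_i\Big|\le L|c|,\qquad\Big|\sum_ic_ia_ia_i^\top\Big|\le L\sqrt\delta\,|c|,\qquad\Big\|\sum_ic_ia_ia_i^\top\Big\|_{\rm op}\le L^2|c|_\infty.\tag{5}$$
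They follow by writing the sums as $\mathsf A^\top c$ and $\mathsf A^\top\mathrm{diag}(c)\mathsf A$.

We drive (2) and (3) by one two-sided Brownian motion and start them at time $-\infty$, which is possible because both are strict contractions. The resulting processes are adapted, have all moments, and are jointly stationary under shifts by $h$. Put $Z_k=X_{kh}-\hat X_k$. An omitted time index means time $0$, so $X\sim\pi$ and $\hat X\sim\hat\pi$.

We need two lemmas, proved in Appendix A. The second is an $L^p$ form of the usual splitting of the local error into a drift and a martingale [DM19, CPW26].

**Lemma 2.1.** *We have $\mathbb E\nabla V(X)=\mathbb E\nabla V(\hat X)=0$, $\mathrm{Cov}[\hat X]\preceq2I$ and $|m|\le|\nabla V(0)|+\sqrt d$. The Poincaré constant of $\pi$ is at most $1$. For $p\ge2$ and $v\in\mathbb R^d$,*
$$\|\langle v,X-m\rangle\|_p+\|\langle v,\nabla V(X)\rangle\|_p\lesssim\sqrt p\,|v|.$$

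**Lemma 2.2.** *Let $p\ge2$, let $d\Gamma_s=b_s\,ds+\sigma_s\,dB_s$ be an Itô process, and let $e\in L^p$ be measurable at time $0$. Suppose that*
$$e^+=(I-hH)e+hf+\int_0^h\chi(s)\,d\Gamma_s,$$
*where $\chi$ is deterministic with $|\chi|\le h$, $f$ is any random vector, and $H$ is any random symmetric matrix with $I\preceq H\preceq\beta I$. Then*
$$\|e^+\|_p^2\le(1-h)\|e\|_p^2+Ch^3\rho^2,\qquad\rho=h^{-1}\|f\|_p+\sup_{s\le h}\big(\|b_s\|_p+p\|\sigma_s\|_p\big).$$
*In particular, $\|e\|_p\lesssim h\rho$ if $e^+$ and $e$ have the same law.*

Below, $H$ always denotes a matrix of this kind, obtained by averaging the Hessian over a segment. For example, the identity $\int_0^h(\Gamma_s-\Gamma_0)\,ds=\int_0^h(h-s)\,d\Gamma_s$ gives
$$Z_1=(I-hH)Z_0-\int_0^h(h-s)\,d\nabla V(X_s).\tag{6}$$

*Proof of Theorem 2(a).* Let $Y_t$ and $\hat Y_k$ be the stationary solutions of (3) and (2) for the potential $\frac12\langle x,\bar Hx\rangle$, with the same noise. Define
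$$G_k=Y_{kh}-\hat Y_k,\qquad R_k=Z_k-G_k,\qquad D_t=X_t-m-Y_t,\qquad\Lambda=M\delta\sqrt N.$$
The upper bound follows from the first two of the estimates
$$\mathrm{Cov}[G]\preceq Ch^2I,\qquad\|R\|_2\lesssim h\Lambda,\qquad\|D\|_2\lesssim\Lambda.\tag{7}$$

The vector $G$ is centered Gaussian, with independent coordinates in an eigenbasis of $\bar H$. Applying (6) and Lemma 2.2 to each coordinate gives the first estimate.

Next let $F(x)=\nabla V(x)-\bar H(x-m)$. Then $\mathbb EF(X)=0$ and
$$\nabla F(x)=\sum_iq_i(x)a_ia_i^\top,\qquad q_i(x)=u_i''(\langle a_i,x\rangle)-\mathbb Eu_i''(\langle a_i,X\rangle).$$
Lemma 2.1 gives $\|q_i(X)\|_4\lesssim M\sqrt\delta$. Since $\|\langle a_i,G\rangle\|_4\lesssim h\sqrt\delta$, the same bound holds for $q_i(X-tG)$ with $0\le t\le1$. Writing $\mathcal L=\Delta-\langle\nabla V,\nabla\rangle$, we have
$$\mathcal LF=\sum_i\big(u_i'''|a_i|^2-q_i\langle a_i,\nabla V\rangle\big)a_i,\qquad F(X)-F(X-G)=\sum_i\int_0^1q_i(X-tG)\,dt\,\langle a_i,G\rangle a_i.$$
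Hence (5) and the inequalities of Hölder and Poincaré yield
$$\|F(X)\|_2\le\|\nabla F(X)\|_2\lesssim\Lambda,\qquad\|\mathcal LF(X)\|_2\lesssim\Lambda,\qquad\|F(X)-F(X-G)\|_2\lesssim h\Lambda.$$

Put $\Gamma_t=\nabla V(X_t)-\bar HY_t=\bar HD_t+F(X_t)$. Since $\dot D=-\Gamma$, we have $D_0=-\int_{-\infty}^0e^{s\bar H}F(X_s)\,ds$. Therefore $\|D\|_2+\|\dot D\|_2\lesssim\Lambda$. Subtracting the recursions for $Z$ and $G$, and using $X-G=\hat X+R$, gives
$$R_1=(I-hH)R_0-h\big(F(X)-F(X-G)\big)-\int_0^h(h-s)\,d\Gamma_s.$$
Here $d\Gamma=(\bar H\dot D+\mathcal LF(X))\,ds+\sqrt2\,\nabla F(X)\,dB$. Lemma 2.2 applies with $p=2$ and $\rho\lesssim\Lambda$, which completes (7).

For the lower bound, let $x^*$ minimize $V$ and set $\phi(x)=\langle x-x^*,\nabla V(x)\rangle$. Then
$$|x-x^*|^2\le\phi\le|\nabla V|^2\le\beta\phi,\qquad|\nabla\phi|\le2\beta|x-x^*|.$$
Integration by parts and the stationarity of $\mathbb E|\hat X_k-x^*|^2$ give
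$$\mathbb E\phi(X)=d,\qquad\mathbb E\phi(\hat X)=d+\tfrac h2\mathbb E|\nabla V(\hat X)|^2.$$
It follows that $d+hd/2\le\mathbb E\phi(\hat X)\le2d$. By Cauchy–Schwarz under an optimal coupling, $hd\lesssim\sqrt d\,W_2(\pi,\hat\pi)\le d\,\mathrm{SRW}(\pi,\hat\pi)$. ∎

*Proof of Theorem 2(b).* Let $z=m-\hat m=\mathbb ER$ and $\tilde R=R-z$. Both $\nabla V(X)$ and $\nabla V(\hat X)$ are centered, so $\tilde H=\mathbb E\int_0^1\nabla^2V(\hat X+tz)\,dt$ satisfies
$$\tilde Hz=\mathbb E\nabla V(\hat X+z)-\mathbb E\nabla V(X).$$
The vectors $\hat X+z$ and $X$ have the same mean, so affine terms cancel on the right. Set $t_i=\langle a_i,m\rangle$ and $g_i(t)=u_i'(t_i+t)-u_i''(t_i)t$. Since $X-m=Y+D$ and $\hat X-\hat m=\hat Y+D-\tilde R$, we obtain $\tilde Hz=\sum_ic_ia_i$ with
$$c_i=\mathbb Eg_i(\langle a_i,\hat Y+D-\tilde R\rangle)-\mathbb Eg_i(\langle a_i,Y+D\rangle).$$

We compare this with $c_i^0=\mathbb Eg_i(\langle a_i,\hat Y\rangle)-\mathbb Eg_i(\langle a_i,Y\rangle)$. From $g_i'(0)=0$ and $|g_i''|\le M$ we get
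$$|g_i(s)-g_i(t)|\le M|s-t|(|s|+|t|),\qquad|g_i(s+r)-g_i(t+r)-g_i(s)+g_i(t)|\le M|r||s-t|.$$
Use the first inequality to remove $\tilde R$. Its two arguments are $\langle a_i,\hat X-\hat m\rangle$ and $\langle a_i,X-m-G\rangle$, and both have $L^2$ norm $\lesssim\sqrt\delta$. Then use the second inequality to remove $D$. This gives
$$|c_i-c_i^0|\lesssim M\sqrt\delta\,\big(\|\langle a_i,\tilde R\rangle\|_2+h\|\langle a_i,D\rangle\|_2\big).$$
Summing the squares and using (7), we find $|c-c^0|\lesssim M\sqrt\delta\,h\Lambda$.

Finally, $\mathrm{Cov}[Y]=\bar H^{-1}$ and $\mathrm{Cov}[\hat Y]=\bar H^{-1}+\frac h2S\preceq2I$. The heat equation gives
$$\frac d{ds}\mathbb Eg_i(\sqrt s\,\xi)=\frac12\mathbb Eu_i'''(t_i+\sqrt s\,\xi).$$
By the mean value theorem, $c_i^0=\frac h4\langle a_i,Sa_i\rangle\theta_i$ for some $s_i\in[0,2\delta]$. We conclude by (5). ∎

Part (c) rests on the next proposition, which we use again in Section 3.3.

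**Proposition 2.1.** *Under the assumptions of Theorem 2(c),*
$$\mathrm{SRW}_0(\pi,\hat\pi)\le\|\mathrm{Cov}[Z]\|_{\rm op}^{1/2}\lesssim h\big(1+\sqrt{\delta\log(2N)}\big)+\big\||\mathsf AZ|_\infty\big\|_2.$$

*Proof.* The first inequality is the definition of $\mathrm{SRW}_0$. For the second, fix a unit vector $v$ and $T=kh$. By reversibility, $X'_r=X_{T-r}$ is a stationary solution of (3) in its own filtration. Starting from $w_0=\tilde w_0=\hat w_0=v$, define
$$\dot w_r=-\nabla^2V(X'_r)w_r,\qquad\tilde w_{j+1}=\big(I-h\nabla^2V(X'_{(j+1)h})\big)\tilde w_j,\qquad\hat w_{j+1}=\big(I-h\nabla^2V(\hat X_{k-j-1})\big)\hat w_j.$$
For $jh<r<(j+1)h$, the Malliavin derivative of $\langle v,Z_k\rangle$ at time $T-r$ is $\sqrt2(w_r-\hat w_j)$. The Poincaré inequality on Wiener space bounds the variance of a functional by the expected squared $L^2$ norm of this derivative [Nua06]. Applying it conditionally on $(X_0,\hat X_0)$ gives
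$$\mathrm{Var}\langle v,Z\rangle\le2\sum_{j<k}\int_{jh}^{(j+1)h}\|w_r-\hat w_j\|_2^2\,dr+o(1)\qquad(k\to\infty).\tag{8}$$
The $o(1)$ term is the variance of the conditional mean, which is a difference of $e^{-T}$-Lipschitz functions of $X_0$ and $\hat X_0$. We split $w_r-\hat w_j$ into three parts.

First, $|w_r|\le e^{-r}$, and so $|w_r-w_{jh}|\lesssim he^{-jh}$.

Second, by (5), the Hessians in the two discrete recursions differ by at most $C|\mathsf AZ_{k-j-1}|_\infty$ in operator norm. Each factor in these recursions has norm at most $1-h$. Telescoping the products gives
$$\|\tilde w_j-\hat w_j\|_2\lesssim jh\,e^{-jh}\big\||\mathsf AZ|_\infty\big\|_2.$$

Third, $e_j=w_{jh}-\tilde w_j$ is adapted to $X'$. With $\Gamma_s=\nabla^2V(X'_{jh+s})w_{jh}$, it satisfies
$$e_{j+1}=\big(I-h\nabla^2V(X'_{(j+1)h})\big)e_j+hf_j+\int_0^hs\,d\Gamma_s,\qquad|f_j|\lesssim he^{-jh}.$$
The drift and diffusion coefficients of $\Gamma$ are
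$$\sum_i\big(u_i''''|a_i|^2-u_i'''\langle a_i,\nabla V\rangle\big)a_ia_i^\top w_{jh}\qquad\text{and}\qquad\sqrt2\sum_iu_i'''\langle a_i,w_{jh}\rangle a_ia_i^\top.$$
Lemma 2.1 gives $\||\mathsf A\nabla V(X)|_\infty\|_2\lesssim\sqrt{\delta\log(2N)}$. By (5), Lemma 2.2 therefore applies with $p=2$ and $\rho\lesssim(1+\sqrt{\delta\log(2N)})e^{-jh}$. Summing its conclusion over $j$, with $e_0=0$, gives
$$h\sum_{j<k}\|e_j\|_2^2\lesssim h^2\big(1+\delta\log(2N)\big).$$
Insert the three bounds in (8) and let $k\to\infty$. ∎

*Proof of Theorem 2(c).* Since $Z=G+R$ and $G$ is Gaussian, (7) gives
$$\big\||\mathsf AZ|_\infty\big\|_2\lesssim h\sqrt{\delta\log(2N)}+\sqrt\delta\,h\Lambda.$$
Now apply Proposition 2.1 and the bound $\sqrt{\delta\log(2N)}\lesssim(\delta^{3/2}\sqrt N)^{1/3}\le1+\delta^{3/2}\sqrt N$. ∎

## 3 Main results for random designs

The losses are now deterministic and the data are random. The first two items below are the standing assumption of [CPW26]. The third covers both of their regimes and the range between them.

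**Assumption 3.1.**

1. $u_i\in C^3$, $0\le\bar\alpha\le u_i''\le\bar\beta$ and $|u_i'''|\le\bar M$.
2. The $a_i$ are i.i.d. and centered, with covariance $\Sigma\succ0$ of condition number $\kappa_\Sigma$. For some $K\ge1$ and all $v$, $\|\langle a_i,v\rangle\|_{\psi_2}\le K\langle v,\Sigma v\rangle^{1/2}$.
3. If $N\ge C_0K^4d$, then $\bar\alpha>0$. Otherwise $\lambda\ge c_0\mathrm{Tr}\,\Sigma$. Here $c_0>0$, and $C_0$ is any sufficiently large constant.

**Assumption 3.2 (Regular losses).** $u_i\in C^4$, $|u_i''''|\le\bar L$ and $|u_i'(0)|\le\bar L$.

From now on, constants depend only on $\bar\alpha,\bar\beta,\bar M,K,\kappa_\Sigma,c_0,C_0$, and on $\bar L$ when Assumption 3.2 is used. Set $n=N+d$ and $\omega=\lambda+n\|\Sigma\|_{\rm op}$. The next lemma is proved in Appendix A.

**Lemma 3.1.** *Under Assumption 3.1 there are $c_1,C>0$ such that the following event $\mathcal E$ has probability at least $1-Ce^{-d}$: for all $i$,*
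$$\|\mathsf A\|_{\rm op}^2\le Cn\|\Sigma\|_{\rm op},\qquad|a_i|^2\le C(d+\log N)\|\Sigma\|_{\rm op},\qquad\lambda I+\bar\alpha\sum_{j\ne i}a_ja_j^\top\succeq c_1\omega I.$$

In the proofs we change variables by $x\mapsto\sqrt{c_1\omega}\,x$. This divides $a_i$ by $\sqrt{c_1\omega}$ and leaves $u_i$, $\beta h$ and $\sqrt\alpha\,\mathrm{SRW}$ unchanged. On $\mathcal E$, Assumption 2.1 then holds with a constant $L$, even if one data point is removed. Moreover,
$$\delta\lesssim\frac{d+\log N}n\ \text{ on }\mathcal E,\qquad\|\langle a_i,v\rangle\|_{\psi_2}\lesssim\frac{|v|}{\sqrt n}.\tag{9}$$
In particular, $\delta\sqrt N\lesssim\Psi_2$ and $\delta^{3/2}\sqrt N\lesssim\Psi_{3/2}$ on $\mathcal E$.

### 3.1 Upper bounds: the thresholds $d^2$ and $d^{3/2}$

**Theorem 3.** *Suppose that Assumption 3.1 holds, and let $\Psi=\Psi_2$. If Assumption 3.2 also holds and $a_1$ has the same law as $-a_1$, let $\Psi=\Psi_{3/2}$. With probability at least $1-Ce^{-d}$,*
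$$\sqrt\alpha\,\mathrm{SRW}(\pi,\hat\pi)\le C\beta h\,\Psi\qquad\text{for all }0<h\le1/\beta.$$
*Consequently, for $0<\varepsilon<1$ and $h=c\varepsilon/(\omega\Psi)$, we have $\sqrt\alpha\,\mathrm{SRW}(\mu_k,\pi)\le\varepsilon$ whenever*
$$k\ge\frac{C\Psi}\varepsilon\log\Big(1+\frac{\sqrt\alpha\,W_2(\mu,\hat\pi)}\varepsilon\Big).\tag{10}$$

*Proof.* The bound with $\Psi_2$ follows from Theorem 2(a). For the symmetric case we may assume $N>d$, since otherwise the two profiles agree. By (4) and Theorem 2(b,c), it suffices to show that $|\mathfrak b|\lesssim\Psi_{3/2}$.

Let $\mathfrak b_0=\sum_i\langle a_i,Sa_i\rangle u_i'''(0)a_i$. We have $|\theta_i-u_i'''(0)|\lesssim|\langle a_i,m\rangle|+\sqrt\delta$, so (5) and Lemma 2.1 give
$$|\mathfrak b-\mathfrak b_0|\lesssim\delta\big(|\nabla V(0)|+\sqrt d\big)+\delta^{3/2}\sqrt N.\tag{11}$$
Fix a $\frac12$-net of the unit sphere with at most $5^d$ points. By (9), every unit projection of $\nabla V(0)=\sum_iu_i'(0)a_i$ has bounded sub-Gaussian norm. A union bound over the net gives $|\nabla V(0)|\lesssim\sqrt d$ with probability at least $1-e^{-d}$.

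The matrix $S$ depends on the data, so we bound $\mathfrak b_0$ uniformly in $S$. With $\|\cdot\|_*$ the nuclear norm,
$$|\mathfrak b_0|\le2\sup_{|v|=1}\|T_v\|_*,\qquad T_v=\sum_iu_i'''(0)\langle a_i,v\rangle a_ia_i^\top.$$
Multiply the $a_i$ by independent uniform signs $\epsilon_i$. This preserves their law and the event $\mathcal E$, and it multiplies the $i$-th summand of $T_v$ by $\epsilon_i$. Condition on data in $\mathcal E$. For a fixed unit vector $v$,
$$\mathbb E_\epsilon\|T_v\|_*\le\sqrt d\,\big(\mathbb E_\epsilon|T_v|^2\big)^{1/2}\le\sqrt d\,\bar M\delta\,|\mathsf Av|\lesssim\delta\sqrt d.$$
Flipping $\epsilon_i$ changes $\|T_v\|_*$ by at most $2\bar M\delta|\langle a_i,v\rangle|$, and the squares of these numbers sum to $O(\delta^2)$. McDiarmid's inequality and a union bound over the net give $\sup_{|v|=1}\|T_v\|_*\lesssim\delta\sqrt d$ with probability at least $1-e^{-d}$. Since $\delta\sqrt d\lesssim1+d^{3/2}/N$, the bias bound follows.

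Finally, (10) follows from $\mathrm{SRW}(\mu_k,\pi)\le e^{-\alpha hk}W_2(\mu,\hat\pi)+\mathrm{SRW}(\hat\pi,\pi)$, because $\alpha\asymp\beta\asymp\omega$ in the original variables. ∎

### 3.2 Matching lower bounds

Both profiles are exact for every $N$.

**Theorem 4.** *There are absolute constants $c,d_0>0$ such that, for all $d\ge d_0$ and $N\ge1$, the following models exist. Each has $\lambda=1$ and $\Sigma=I/d$, and satisfies Assumption 3.1 and the listed conditions with absolute constants.*

1. *Gaussian data and a regular loss independent of $N$ and $d$, with $\Psi=\Psi_{3/2}$.*
2. *Gaussian data and bounded $u_i''''$, with $\Psi=\Psi_2$.*
3. *Gaussian data and bounded $u_i'(0)$, with $\Psi=\Psi_2$.*
4. *Possibly asymmetric data and a regular loss, with $\Psi=\Psi_2$.*

*In each model, with probability at least $0.9$,*
$$\sqrt\alpha\,\mathrm{SRW}(\pi,\hat\pi)\ge c\beta h\,\Psi\qquad\text{for all }0<h\le1/\beta.\tag{12}$$
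*On this event, let $h\le1/\beta$ and $\varepsilon\le\frac12$. If $\sqrt\alpha\,\mathrm{SRW}(\mu_j,\pi)\le\varepsilon$ for all $j\ge k$ and all $\mu$ with $\sqrt\alpha\,W_2(\mu,\pi)\le1$, then $k\ge c\Psi/\varepsilon$.*

*Remark 3.1.* For these initial laws, the logarithm in (10) is $O(\log(2d/\varepsilon))$. So Theorems 3 and 4 match up to this factor, and the bias bounds match up to constants.

The idea is to choose a loss for which every term of $\langle\mathfrak b,m\rangle$ is nonnegative.

*Proof.* Theorem 2(a) gives the constant term in $\Psi$. We may therefore assume $N\le d^2$. With $\gamma=d/n$, it suffices to prove $|m-\hat m|\gtrsim h\gamma^{3/2}\sqrt N$ in model 1 and $|m-\hat m|\gtrsim h\gamma\sqrt N$ in the others.

*Models 1–3.* Let $y\ge1$ and $y\sqrt\gamma\le\ell\le1$. Take $u_i=u$, where
$$u'(0)=-y,\qquad u''(t)=1-\eta\ell\,e^{-t^2/(2\ell^2)}.$$
Here $\eta\le\frac12$ is a small absolute constant, and no implicit constant below depends on it. We have $\frac12\le u''\le1$, $|u'''|\le\eta$ and $|u''''|\le\eta/\ell$. We will show that
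$$|m-\hat m|\gtrsim\eta\,h\,\frac y\ell\,\gamma^{3/2}\sqrt N.\tag{13}$$
The choices $(y,\ell)=(1,1)$, $(\gamma^{-1/2},1)$ and $(1,\sqrt\gamma)$ then give the three models.

After rescaling, $\mathsf A$ is a standard Gaussian matrix $\mathsf G$ times a factor of order $n^{-1/2}$. Let $\mathbf 1=(1,\dots,1)\in\mathbb R^N$. By rotation invariance,
$$|\mathsf G^\top\mathbf 1|^2=NQ,\qquad|\mathsf G\mathsf G^\top\mathbf 1|^2=NQ(Q+Q'),$$
where $Q\sim\chi^2_d$ and $Q'\sim\chi^2_{N-1}$ are independent. Hence, with probability at least $1-Cd^2e^{-cd}$, the event $\mathcal E$ holds and
$$|a_i|^2\asymp\gamma\ \text{ for all }i,\qquad|\mathsf A^\top\mathbf 1|\asymp|\mathsf A\mathsf A^\top\mathbf 1|\asymp\sqrt{\gamma N}.$$

Put $r=y\sqrt{\gamma N}$, $H_0=\lambda I+\mathsf A^\top\mathsf A\succeq I$ and $m_0=yH_0^{-1}\mathsf A^\top\mathbf 1$. Then $|m_0|\lesssim r$, and
$$t^0:=\mathsf Am_0=y(\lambda I+\mathsf A\mathsf A^\top)^{-1}\mathsf A\mathsf A^\top\mathbf 1\qquad\text{satisfies}\qquad|t^0|\asymp r.$$
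We have $|u'(t)-(t-y)|\le\eta|t|$. The identity $\mathbb E\nabla V(X)=0$ therefore gives $|m-m_0|\lesssim\eta\|\mathsf AX\|_2\lesssim\eta(|m|+r)$. For small $\eta$, the vector $t=\mathsf Am$ thus satisfies
$$|m|\lesssim r,\qquad|t-t^0|\lesssim\eta r.\tag{14}$$

The law of $t^0$ is invariant under orthogonal maps that fix $\mathbf 1$. For $N\ge2$, the vector $t^0/|t^0|$ is therefore a combination, with coefficients in $[-1,1]$, of $\mathbf 1/\sqrt N$ and a uniform unit vector in $\mathbf 1^\perp$. Each coordinate of the latter has fourth moment at most $4/N^2$. Hence $\mathbb E\big[\sum_i(t_i^0)^4/|t^0|^4\big]\le40/N$, which also holds for $N=1$. By Markov's inequality, outside a further event of probability $0.05$,
$$\frac{\sum_i(t_i^0)^4}{|t^0|^2}\le\frac{800|t^0|^2}N\lesssim y^2\gamma\le\ell^2.$$

Apply the $1$-Lipschitz function $\psi(s)=se^{-s^2/(4\ell^2)}$ to each coordinate. Jensen's inequality with weights $(t_i^0)^2/|t^0|^2$ gives
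$$|\psi(t^0)|^2\ge|t^0|^2\exp\Big(-\frac{\sum_i(t_i^0)^4}{2\ell^2|t^0|^2}\Big)\gtrsim r^2.$$
By (14), we also have $|\psi(t)|\gtrsim r$ when $\eta$ is small.

A Gaussian integral gives
$$\theta_i=\frac{\eta t_i}\ell\Big(1+\frac{s_i}{\ell^2}\Big)^{-3/2}\exp\Big(-\frac{t_i^2}{2(\ell^2+s_i)}\Big).$$
Since $s_i\lesssim\gamma\le\ell^2$, we get $\theta_it_i\gtrsim(\eta/\ell)\psi(t_i)^2$. As $S\succeq I$,
$$\langle\mathfrak b,m\rangle=\sum_i\langle a_i,Sa_i\rangle\theta_it_i\gtrsim\frac{\eta\gamma r^2}\ell,\qquad\text{so}\qquad|\mathfrak b|\gtrsim\eta\,\frac y\ell\,\gamma^{3/2}\sqrt N.$$
The error in Theorem 2(b) is $O(\eta^2h\gamma^{3/2}\sqrt N)$. Since $y/\ell\ge1$, this proves (13) for small $\eta$.

*Model 4.* Let $C_1$ be a large absolute constant. If $N\le C_1d$, then $\Psi_2\asymp\Psi_{3/2}$ and model 1 suffices. Otherwise take $u'(0)=0$, $u''(t)=1+\frac12\sin t$ and
$$a_i=d^{-1/2}z_i,\qquad z_i=\big(\epsilon_i,\sqrt{1+\epsilon_i/2}\;g_i\big),$$
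with independent uniform signs $\epsilon_i$ and $g_i\sim\mathcal N(0,I_{d-1})$.

We have $\mathbb E[\epsilon_iz_iz_i^\top]=\frac12\mathrm{diag}(0,I_{d-1})$. By Bernstein's inequality on a $\frac14$-net, $N^{-1}\sum_i\epsilon_iz_iz_i^\top$ is within $1/10$ of this matrix in operator norm, with probability at least $1-2e^{-d}$. Then
$$\sum_i\epsilon_i\langle z_i,Sz_i\rangle\ge N\Big(\frac{d-1}2-\frac d5\Big)\gtrsim Nd.$$
After rescaling, the first coordinate of $\mathfrak b_0$ is therefore $\gtrsim Nd/n^{3/2}\asymp\gamma\sqrt N$. The bound (11) did not use symmetry, so together with Theorem 2(b) it gives
$$|m-\hat m|\ge ch\gamma\sqrt N-Ch\gamma^{3/2}\sqrt N.$$
The first term dominates because $\gamma\le1/C_1$.

*Iteration count.* Letting $j\to\infty$ and using (12) gives $\beta h\lesssim\varepsilon/\Psi$. Start two synchronously coupled chains at $X\pm v/\sqrt\alpha$, where $X\sim\pi$ and $|v|=1$. Their difference has norm at most $2/\sqrt\alpha$, so it changes by at most $2\beta h/\sqrt\alpha$ in each step. At step $k$ both means are within $\varepsilon/\sqrt\alpha$ of $m$. Hence $1-k\beta h\le\varepsilon$, and $k\ge1/(2\beta h)\gtrsim\Psi/\varepsilon$. ∎

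### 3.3 All regimes: dimension-free sampling up to a translation

The growth in Theorem 4 comes from the mean. For regular losses, the rest of the bias is at most polylogarithmic, and no symmetry is needed.

**Theorem 5.** *Suppose that Assumptions 3.1 and 3.2 hold, and fix $h>0$. With probability at least $1-Cd^{-10}$, if $h\le1/\beta$ then*
$$\sqrt\alpha\,\mathrm{SRW}_0(\pi,\hat\pi)\le C\beta h\log^3(2d).$$
*Consequently, take $\Psi=\log^3(2d)$, $0<\varepsilon<1$ and $h=c\varepsilon/(\omega\Psi)$. For $k$ as in (10), the translate of $\mu_k$ by $m-\hat m$ is within $\varepsilon$ of $\pi$ in $\sqrt\alpha\,\mathrm{SRW}$. If $N\ge d^{3/2}$, the factor $\log^3(2d)$ can be replaced by $1$.*

*Remark 3.2.* The translation is not known to the algorithm, but translation-invariant quantities do not need it. For example, comparing standard deviations of projections gives
$$\alpha\|\mathrm{Cov}[\pi]-\mathrm{Cov}[\hat\pi]\|_{\rm op}\lesssim\beta h\log^3(2d).$$
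By (4), the theorem also justifies using $|m-\hat m|$ as a proxy for the SRW bias, as the experiments of [CPW26] do.

The proof allows random losses, provided that the pairs $(a_i,u_i)$ are independent. It thus covers logistic regression with labels when $N\lesssim d$. As in [CPW26], our results for $N\gg d$ need $\bar\alpha>0$, which excludes the logistic loss in that regime.

*Proof.* If $N\ge d^{3/2}$, use Theorem 2(c). Otherwise let $p=11\log n\lesssim\log(2d)$, and add the condition $h\le1/\beta$ to $\mathcal E$. We will prove that, for every $i$,
$$\mathbb E_{\rm data}\big[\mathbb 1_{\mathcal E}\|\langle a_i,Z\rangle\|_p^p\big]\le(Cp^3h)^p.\tag{15}$$
Sum over $i$ and apply Markov's inequality. This gives $\||\mathsf AZ|_\infty\|_2\le eCp^3h$ on $\mathcal E$, outside an event of probability $Ne^{-p}\le n^{-10}$. Proposition 2.1 then yields the bias bound, and the iteration count follows as in Theorem 3.

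Fix $i$ and write $a=a_i$, $u=u_i$ and $V^\circ=V-u(\langle a,\cdot\rangle)$. Let $X^\circ,\hat X^\circ,Z^\circ$ be the stationary processes for $V^\circ$, driven by the same noise. Condition on the other data points. We may assume that $V^\circ$ satisfies Assumption 2.1 and $h\nabla^2V^\circ\preceq I$, since otherwise $\mathcal E$ fails.

For $q\ge p$, put $[\xi]_q=(\mathbb E_a[\mathbb 1_{\mathcal E}\|\xi\|_q^q])^{1/q}$. By (9),
$$[\langle a,\xi\rangle]_q\lesssim\sqrt{q/n}\,\|\xi\|_q\qquad\text{if }\xi\text{ does not depend on }a.\tag{16}$$
Lemma 2.1, applied to each coordinate, gives the first bound in
$$\|\nabla V^\circ(X^\circ)\|_q\lesssim\sqrt{qn},\qquad\|Z^\circ\|_q\lesssim qh\sqrt n.\tag{17}$$
The second follows from (6) and Lemma 2.2, because $|\nabla\Delta V^\circ|+|\nabla^2V^\circ|\lesssim\sqrt n$.

*Step 1: the influence of one data point is bounded.* The process $U=X-X^\circ$ solves
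$$\dot U=-\big(\nabla V(X)-\nabla V(X^\circ)\big)-u'(\langle a,X^\circ\rangle)\,a.$$
By strong convexity, $|U_0|\le L\int_{-\infty}^0e^s|u'(\langle a,X_s^\circ\rangle)|\,ds$.

The mean $m^\circ$ of $X^\circ$ satisfies $|m^\circ|\le|\nabla V^\circ(0)|+\sqrt d\lesssim\sqrt n$. Apply (16) to $m^\circ$ and Lemma 2.1 to $X^\circ-m^\circ$ to get $[\langle a,X^\circ\rangle]_q\lesssim\sqrt q$. Since $|u'(t)|\lesssim1+|t|$, it follows that
$$[U]_q+[\dot U]_q+[g]_q\lesssim\sqrt q,\qquad\text{where }g_t=u'(\langle a,X_t\rangle).\tag{18}$$

*Step 2: this influence is spread over the other ridge directions.* We claim that
$$\zeta:=\max_{j\ne i}|\langle a_j,U\rangle|\qquad\text{satisfies}\qquad[\zeta]_q\lesssim q^2/\sqrt n.\tag{19}$$
Let $\partial_tJ_{t,s}=-\nabla^2V^\circ(X^\circ_t)J_{t,s}$ with $J_{s,s}=I$, and define the linearization
$$\bar U_t=-\int_{-\infty}^tg_s\,J_{t,s}a\,ds.$$
The matrix $J_{t,s}$ does not depend on $a$, and its operator norm is at most $e^{-(t-s)}$. Apply (16) to $J_{t,s}^\top a_j$. With Hölder's inequality and (18), this gives $[\langle a_j,\bar U\rangle]_q\lesssim q/\sqrt n$ for $j\ne i$.

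Moreover,
$$\frac d{dt}(U-\bar U)=-\big(\nabla V^\circ(X^\circ+U)-\nabla V^\circ(X^\circ+\bar U)\big)-r,$$
where $r=\nabla V^\circ(X^\circ+\bar U)-\nabla V^\circ(X^\circ)-\nabla^2V^\circ(X^\circ)\bar U$. Taylor's formula and (5) give $|r|^2\lesssim\sum_{j\ne i}\langle a_j,\bar U\rangle^4$. By strong convexity and stationarity,
$$[U-\bar U]_q\le[r]_q\lesssim\Big(\sum_{j\ne i}[\langle a_j,\bar U\rangle]_{2q}^4\Big)^{1/2}\lesssim\frac{q^2}{\sqrt n}.$$
Since $N^{1/q}\le e$ and $|a_j|\le L$, these two bounds imply (19).

*Step 3: the influence is discretized accurately.* Let $\Phi(x,w)=\nabla V(x+w)-\nabla V^\circ(x)$ and $\hat U=\hat X-\hat X^\circ$. Then
$$\dot U=-\Phi(X^\circ,U),\qquad\hat U_1=\hat U_0-h\Phi(\hat X^\circ,\hat U_0).$$
With $\Gamma_s=\Phi(X_s^\circ,U_s)$, the stationary sequence $e_k=U_{kh}-\hat U_k=Z_k-Z_k^\circ$ satisfies
$$e_1=(I-hH)e_0+hf-\int_0^h(h-s)\,d\Gamma_s,\qquad f=\Phi(\hat X^\circ,U)-\Phi(X^\circ,U).$$
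The derivative of $\Phi$ in $x$ is
$$\nabla_x\Phi(x,U)=\sum_{j\ne i}\big(u_j''(\langle a_j,x+U\rangle)-u_j''(\langle a_j,x\rangle)\big)a_ja_j^\top+u''(\langle a,x+U\rangle)\,aa^\top.$$
By (5) and the bounds on the derivatives of the losses, for all $x$ and $v$,
$$|\nabla_x\Phi(x,U)v|\lesssim\zeta|v|+|\langle a,v\rangle|,\qquad|\nabla_x\Phi(x,U)|+|\Delta_x\Phi(x,U)|\lesssim1+|U|.$$
In particular, $|f|\lesssim\zeta|Z^\circ|+|\langle a,Z^\circ\rangle|$. By Itô's formula, the coefficients of $\Gamma$ are
$$b=\Delta_x\Phi-\nabla_x\Phi\,\nabla V^\circ(X^\circ)+\nabla^2V(X)\dot U,\qquad\sigma=\sqrt2\,\nabla_x\Phi,$$
and both are stationary. Hölder's inequality and (16)–(19) give
$$[f]_p\lesssim p^3h,\qquad[b]_p\lesssim p^{5/2},\qquad[\sigma]_p\lesssim\sqrt p.$$

Apply Lemma 2.2 for each value of $a$ for which $\mathcal E$ holds, and integrate the $p$-th power over $a$. This gives $[Z-Z^\circ]_p\lesssim p^3h$. Finally, by (16) and (17),
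$$[\langle a,Z\rangle]_p\le[\langle a,Z^\circ\rangle]_p+L[Z-Z^\circ]_p\lesssim p^3h.$$
Averaging over the other data points proves (15). ∎

## A Omitted proofs

*Proof of Lemma 2.1.* The Poincaré inequality and the sub-Gaussian bound for $\langle v,X-m\rangle$ are standard consequences of $\nabla^2V\succeq I$ [BGL14]. Integration by parts gives $\mathbb E\nabla V(X)=0$ and
$$\mathbb E|\langle v,\nabla V(X)\rangle|^p\le(p-1)\beta|v|^2\,\mathbb E|\langle v,\nabla V(X)\rangle|^{p-2},$$
which implies the other moment bound. It also gives $\mathbb E|X-x^*|^2\le\mathbb E\langle X-x^*,\nabla V(X)\rangle=d$. Together with $|x^*|\le|\nabla V(0)|$, this bounds $|m|$.

Taking expectations in (2) shows that $\mathbb E\nabla V(\hat X)=0$. For $j\ge0$, the vector $\hat X_0$ is $\sqrt{2h}(1-h)^j$-Lipschitz in the standard Gaussian vector $(B_{-jh}-B_{-(j+1)h})/\sqrt h$. The Gaussian Poincaré inequality therefore gives $\mathrm{Cov}[\hat X]\preceq2h\sum_j(1-h)^{2j}I\preceq2I$. ∎

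*Proof of Lemma 2.2.* Let $\xi=\int_0^h\chi(s)\sigma_s\,dB_s$. The Burkholder–Davis–Gundy inequality for continuous martingales, whose constant is $O(\sqrt p)$, gives $\|\xi\|_p\lesssim h^{3/2}\rho/\sqrt p$. Write
$$e^+=(I-hH)(e+\xi)+hg,\qquad g=f+H\xi+\frac1h\int_0^h\chi(s)b_s\,ds.$$
Then $\|g\|_p\lesssim h\rho$. Since $\|I-hH\|_{\rm op}\le1-h$, convexity gives
$$\|e^+\|_p^2\le(1-h)\|e+\xi\|_p^2+h\|g\|_p^2.$$
It remains to use the smoothness inequality $\|e+\xi\|_p^2\le\|e\|_p^2+(p-1)\|\xi\|_p^2$ (cf. [Pin94]). To verify it, consider $t\mapsto\|e+t\xi\|_p^2$. Its derivative at $0$ vanishes because $\mathbb E[\xi\mid e]=0$. Its second derivative is at most $2(p-1)\|\xi\|_p^2$ by Hölder's inequality. ∎

*Proof of Lemma 3.1.* We use the covariance estimate [Ver18, Theorem 4.6.1]. For a fixed set $\mathcal I$ of $r$ indices and $t\ge0$, it states that with probability at least $1-2e^{-t}$,
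$$\Big\|\sum_{j\in\mathcal I}\Sigma^{-1/2}a_ja_j^\top\Sigma^{-1/2}-rI\Big\|_{\rm op}\le CK^2\big(\sqrt{r(d+t)}+d+t\big),$$
where $C$ is absolute. The first bound in $\mathcal E$ follows with $r=N$ and $t=d$. The second follows with $r=1$, $t=d+\log N$ and a union bound.

If $N<C_0K^4d$, the third bound holds because $\lambda\ge c_0\mathrm{Tr}\,\Sigma\gtrsim n\|\Sigma\|_{\rm op}$. Otherwise take $r=N-1$ and $t=c'N/K^4$, with $c'$ a small absolute constant. For large $C_0$ we have $t\ge2d$, and the estimate gives $\sum_{j\ne i}a_ja_j^\top\succeq\frac{N-1}2\Sigma$. The probability that this fails for some $i$ is at most $2Ne^{-t}\le2Ne^{-t/2}e^{-d}\lesssim e^{-d}$. ∎
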